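\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newtheoremstyle{break}{\parskip}{\parskip}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{observation}[definition]{Observation}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Budget Minimization with Random Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Budget Minimization}, partially ordered jobs with positive and negative costs are sequenced so that the largest cost of a prefix, the budget, is minimal.
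We ask how wide the partial order has to be for a random instance to pay for itself.
Throughout, the costs are independent and identically distributed with mean zero, positive variance, and finite third absolute moment.

For fixed $k$, the largest probability of budget zero among all partial orders with $n$ jobs and width at most $k$ is $\Theta(n^{-\theta_k/2})$, where $\theta_k$ is the smallest zero of the $k$-th Charlier polynomial with parameter one.
The case $k=1$ is the classical $n^{-1/2}$ law for random walks, and $\theta_2=(3-\sqrt5)/2$.
For growing $k$, this probability tends to $0$ if $(k-1)!\ll\log n$, and to the best possible value $1/2$ if $(k-1)!\gg\log n$.
So there is a sharp threshold at width $(1+o(1))\log\log n/\log\log\log n$.
Finally, an infinite out-forest without leaves and with $w(d)<\infty$ jobs at depth $d$ almost surely has a schedule of finite budget if and only if $\sum_d 1/\bigl(d\,(w(d)-1)!\bigr)$ converges.
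The proofs rest on an exact identity for the irreducible intervals of random chains.
\end{abstract}

\section{Introduction}

A set $N$ of $n$ jobs has to be carried out one job at a time.
Job $j$ has a real cost $c_j$, which is an expense if it is positive and an income if it is negative.
We write $c(I)$ for the total cost of $I\subseteq N$.
The feasible schedules are the linear extensions of a given partial order $\unlhd$ on $N$.
The \emph{budget} of a schedule is the largest cost of one of its prefixes, the empty prefix included.
We write $b(I)$ for the smallest budget of a feasible schedule of $I$, and \textsc{Budget Minimization} asks for $b(N)$.

Gottschau, Happach, Kaiser, and Waldmann~\cite{GHKW} show that it is NP-hard to decide whether $b(N)=0$, that is, whether an instance pays for itself.
They also decompose optimal schedules into \emph{irreducible intervals}.
We ask what these intervals look like when the costs are random, and how much freedom $\unlhd$ has to leave for a random instance to pay for itself.

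In the whole paper, the costs are independent copies of a fixed random variable $X$ with
\[
\E X=0,\qquad \sigma^2:=\E X^2>0,\qquad \E|X|^3<\infty .
\]
Fair unit costs $\pm1$ are an example.
The partial order is fixed before the costs are drawn, and the schedule is chosen afterwards.
For a chain, $b(N)=0$ means that a random walk stays non-positive, which has probability $\Theta(n^{-1/2})$.
For an antichain, it means $c(N)\le0$, which has probability $1/2+o(1)$.
We interpolate between these cases by the \emph{width}, the largest size of an antichain, and study
\[
\pi_k(n,B):=\max\bigl\{\Pr[b(N)\le B] : \unlhd \text{ is a partial order of width at most $k$ on $n$ jobs}\bigr\}.
\]

\paragraph{Related Work}
The deterministic problem is also known as minimizing the maximum cumulative cost.
Abdel-Wahab and Kameda~\cite{AK} and Monma and Sidney~\cite{MS} solve it on series-parallel orders, and bipartite classes are treated in~\cite{RKMR,GHKW}.
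Structure theorems related to that of~\cite{GHKW} appear in~\cite{BW,JPSVW}.
Cutting chains into blocks and merging the blocks by budget, as we do in Section~\ref{sec:structure}, is taken from this line of work.

Width one is the persistence problem for random walks, which goes back to Sparre Andersen~\cite{SA}, see~\cite{AS} for a survey.
Moseman and Winkler~\cite{MW} schedule two random sequences in a model where the prefix costs, instead of the costs, are independent.
The closest work that we know is that of Dalang and Mountford~\cite{DM}.
They analyze a greedy exploration, due to Dalang and Walsh~\cite{DW}, of the sum of two two-sided Brownian motions, and obtain the gambler's ruin exponent $\frac12\bigl(5-\sqrt{13+4\sqrt5}\bigr)$.
In our terms, this is a continuous model with two chains that can both be run in either direction.
Our Lemma~\ref{lem:capital} is the analogue of the optimality of their exploration.
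The number $(3-\sqrt5)/2$ is also known as a persistence exponent of diffusion in a Brownian environment~\cite{LMF,Ch}.
For trees, Pemantle and Peres~\cite{PP} study when the partial sums along some \emph{single} infinite path keep their sign.
There, the critical number of vertices at depth $d$ is about $\sqrt d$.
We are not aware of earlier results on $\pi_k(n,B)$ for any $k\ge2$.

\paragraph{Our Results}
In Section~\ref{sec:structure}, we identify the irreducible intervals of a random chain.
Indexed by their budgets, their profits form a process with independent increments.
The largest capital that can be attained on $k$ parallel chains is a first passage time of the sum of $k$ such processes.

In Section~\ref{sec:capital}, we derive an exact identity for this capital.
Its main term is the Charlier polynomial
\begin{equation}\label{eq:charlier}
\chi_k(z):=\sum_{j=0}^k(-1)^j\binom kj z(z-1)\cdots(z-j+1).
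\end{equation}
We denote the smallest zero of $\chi_k$ by $\theta_k$.
The first values are $\theta_1=1$, $\theta_2=(3-\sqrt5)/2$, $\theta_3\approx0.139$, and $\theta_4\approx0.044$.

Section~\ref{sec:orders} contains the three main results.
For fixed $k$, we show that
\[
\pi_k(n,B)=\Theta\Bigl(\bigl((1+B)/\sqrt n\bigr)^{\theta_k}\Bigr)
\]
uniformly in $0\le B\le\sqrt n$ (Theorem~\ref{thm:fixed}).
In particular, the exponent does not depend on the distribution of $X$.
For $k\to\infty$ with $k\le\log n$ and $B=o(\sqrt n)$, we determine $\pi_k(n,B)$ up to an additive $o(1)$ (Theorem~\ref{thm:growing}).
It follows that, for fixed $B$, the probability jumps from $o(1)$ to $1/2-o(1)$ within two steps of $k$, at $k\sim\log\log n/\log\log\log n$.
Finally, we consider infinite partial orders in which every job has finitely many predecessors.
We give a series in terms of the width whose divergence almost surely rules out a finite budget, and we show that this test is exact for locally finite out-forests without leaves and with finitely many roots (Theorem~\ref{thm:infinite}).

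Some open questions are collected in Section~\ref{sec:conclusion}.

\section{Structure of Random Chains}\label{sec:structure}

We first look at one infinite chain and then at several chains in parallel.
The letters $C$ and $\gamma$ stand for positive constants that may change from line to line.
Unless stated otherwise, these and all implicit constants depend only on the distribution of $X$.
Logarithms are natural.
An \emph{ideal} is a set of jobs that is closed under taking predecessors, and a \emph{segment} of a chain is a set of consecutive jobs.

\subsection{Excursions and Irreducible Intervals}

Consider an infinite chain with costs $X_1,X_2,\dots$ and prefix costs $W_t:=X_1+\dots+X_t$, where $W_0=0$.
Almost surely, $W$ is unbounded from below.

\begin{definition}[Excursions and Blocks]
Cut the chain after every position at which $W$ reaches a new strict minimum.
The pieces are the \emph{excursions}, and the \emph{profit} of an excursion is minus its cost.
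Group consecutive excursions into \emph{blocks} by starting a new block at every excursion whose budget is strictly larger than the budgets of all earlier excursions.

For $h\ge0$, let $g(h)$ be the total profit of the excursions before the first one of budget larger than $h$.
Let $T(h)$ be the first position at which a segment of cost larger than $h$ ends.
\end{definition}

The excursions are independent and identically distributed.
We write $D\ge0$ for the budget and $V>0$ for the profit of the first one, and set
\[
p(h):=\Pr[D>h],\qquad \mu(h):=\E[V;\,D\le h],\qquad \nu(h):=\frac{\mu(h)}{(1+h)\,p(h)} .
\]
As $X$ takes both signs, $\mu(0)>0$ and $p(h)>0$ for all $h$.
So almost surely all blocks are finite, and $g$ is a non-decreasing right-continuous step function with finitely many jumps on bounded intervals.
The position $T(h)$ lies in the first excursion of budget larger than $h$.
Hence the costs up to this position determine $g$ on $[0,h]$, and
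\begin{equation}\label{eq:T}
W_t\ge-g(h)\quad\text{for }t<T(h),\qquad W_{T(h)}>h-g(h).
\end{equation}

For an interval $I$ of negative cost, the definition of irreducibility in~\cite{GHKW} reads as follows.
Every ideal $J$ of $I$ with $c(J)<0$ has $b(J)>b(I)$, or has $b(J)=b(I)$ and $c(J)\ge c(I)$.

\begin{lemma}[Irreducible Intervals of a Random Chain]\label{lem:blocks}
The blocks are irreducible intervals with negative costs and increasing budgets, and $g(h)$ is the total profit of the blocks of budget at most $h$.
The process $g$ has independent increments, and for $s>0$,
\[
\E e^{-sg(h)}=\frac1{1+a_h(s)},\qquad\text{where}\quad a_h(s):=\frac{\E[1-e^{-sV};\,D\le h]}{p(h)} .
\]
\end{lemma}
\begin{proof}
Let $I$ be a block whose first excursion has budget $h$.
The later excursions of $I$ start at a negative cost and have budget at most $h$, so $b(I)=h$.
A prefix $J$ of $I$ with $c(J)<0$ contains the first excursion, and thus $b(J)=h$.
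Moreover $c(J)\ge c(I)$, because $I$ ends at a minimum of $W$.
This proves the first sentence.

Split the sequence of excursions just before the first one of budget larger than $h$.
The two parts are independent.
The first determines $g$ on $[0,h]$, and the second determines $g(h')-g(h)$ for all $h'\ge h$.
Summing over the length of the first part gives
\[
\E e^{-sg(h)}=\sum_{m\ge0}\E[e^{-sV};\,D\le h]^m\,p(h)=\frac{p(h)}{p(h)+\E[1-e^{-sV};\,D\le h]} .\qedhere
\]
\end{proof}

In particular, $\E g(h)=\mu(h)/p(h)=(1+h)\nu(h)$.
The next lemma collects estimates from the fluctuation theory of random walks.
Its second part says that a capital of $h$ earns about $h$ on average, whatever the distribution of $X$.
This is why the exponents will be universal.

\begin{lemma}[Estimates for One Chain]\label{lem:estimates}
For all $h\ge0$, $t\ge0$, and $x\ge1$,
\begin{enumerate}
\item $\E V^2<\infty$,
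\item $p(h)=\Theta\bigl(1/(1+h)\bigr)$ and $\nu(h)=1+O\bigl((1+h)^{-1/3}\bigr)$,
\item $\Pr[T(h)>t]\le Ce^{-\gamma t/(1+h)^2}$, and hence $\E T(h)\le C(1+h)^2$,
\item $a_h(1/x)\ge\gamma(1+h)/x$, and hence $\Pr[g(h)\le x]\le Cx/(1+h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $U(A):=\sum_{t\ge0}\Pr[W_0,\dots,W_t\ge0,\ W_t\in A]$.
Reversing the order of the first $t$ costs shows that $U$ is the renewal measure of the weak ascending ladder heights of $W$ (the duality lemma, see~\cite[Section~XII.2]{Feller}).
These heights are not almost surely zero, so $U([y,y+1])\le U([0,1])<\infty$ for all $y\ge0$.
Decomposing according to the last job of the first excursion yields
\[
\E V^2=\int\E\bigl[((-X-y)^+)^2\bigr]\,U(dy)\le C\sum_{j\ge0}\E\bigl[((|X|-j)^+)^2\bigr]\le C\,\E\bigl[X^2(1+|X|)\bigr].
\]

(ii) Let $\tau$ be the first position with $W_\tau\notin[0,h]$.
Then $\E\tau\le U([0,h])\le C(1+h)$.
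If $D\le h$, then $W_\tau=-V$, and otherwise $h<W_\tau\le h+X_\tau$.
Wald's identity $\E W_\tau=0$ gives $\mu(h)=\E[W_\tau;\,D>h]$.
For $y>0$, we have $\E[X_\tau;\,X_\tau>y]\le\E\tau\cdot\E[X;\,X>y]\le C(1+h)y^{-2}$.
With $y=(1+h)^{2/3}$, we obtain
\[
h\,p(h)\le\mu(h)\le\bigl(h+(1+h)^{2/3}\bigr)p(h)+C(1+h)^{-1/3}.
\]
Recall that $0<\mu(0)\le\mu(h)\le\E V$.
The left inequality gives $p(h)\le C/(1+h)$, and then both together give $|\mu(h)-(1+h)p(h)|\le C(1+h)^{-1/3}$.
So $(1+h)p(h)$ is bounded away from zero for large $h$.
The same holds for bounded $h$, as $p$ is positive and monotone.
Both claims follow.

(iii) By the central limit theorem, there is $m_0\ge1$ with $\Pr[W_m>\sqrt m]\ge\gamma$ for all $m\ge m_0$.
Cut the chain into segments of $\lceil m_0(1+h)^2\rceil$ jobs.
Independently, each of them has cost larger than $h$ with probability at least $\gamma$.

(iv) Concavity gives $1-e^{-V/x}\ge(1-e^{-V})/x$.
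Thus $a_h(1/x)\ge\E[1-e^{-V};\,D=0]/(x\,p(h))$, and the first claim follows from (ii).
For the second, use $\Pr[g(h)\le x]\le e\,\E e^{-g(h)/x}$.
\end{proof}

\subsection{The Attainable Capital}

A \emph{system of $k$ chains} is the parallel composition of $k$ infinite chains with independent costs.
We write $g_i$ and $T_i$ for the functions of chain $i$, and set $G:=g_1+\dots+g_k$.
By Lemma~\ref{lem:estimates}~(iv), there is a constant $\kappa>0$ with $\E e^{-G(h)/(1+h)}\le e^{-2\kappa k}$.
Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr[G(h)\le\kappa k(1+h)]\le e^{-\kappa k}\qquad\text{for all }h\ge0 .
\end{equation}

\begin{definition}[Attainable Capital]
For an initial capital $B\ge0$, the \emph{attainable capital} of a system of chains is
\[
K=K_B:=\sup\{B-c(I) : I\text{ finite ideal with }b(I)\le B\}.
\]
\end{definition}

This is the optimization problem of~\cite[Lemma~19~(i)]{GHKW}.
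Note that $K\ge B$, and that $K$ does not decrease if $B$ is raised or costs are lowered.
The \emph{merged schedule up to $h$} lists all blocks of budget at most $h$, from all chains, in non-decreasing order of budget.
Its cost is $-G(h)$.

\begin{lemma}[Attainable Capital as a First Passage Time]\label{lem:capital}
We have $K=\inf\{h\ge0: B+G(h)\le h\}$.
For every finite $h\le K$, the merged schedule up to $h$ has budget at most $B$.
If $K<\infty$, then $B+G(K)=K$, and every finite ideal $I$ with $b(I)\le B$ contains fewer than $T_i(K)$ jobs of chain $i$.
\end{lemma}
\begin{proof}
Let $h^*$ be the infimum.
Write $G(h-)$ for the left limit of $G$, with $G(0-):=0$.
Then $B+G(h-)\ge h$ for every finite $h\le h^*$.
In a merged schedule, a block of budget $h$ starts at cost at most $-G(h-)$.
So the merged schedule up to any finite $h\le h^*$ has budget at most $B$, and $K\ge B+G(h)\ge h$.
This shows $K\ge h^*$ and settles the case $h^*=\infty$.

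If $h^*<\infty$, right-continuity gives $B+G(h^*)\le h^*$, and hence $B+G(h^*)=h^*$.
Consider a feasible schedule of a finite ideal $I$ with budget at most $B$.
Suppose that it reaches position $T_i(h^*)$ in some chain $i$, and take the first moment at which this happens.
By~\eqref{eq:T}, the cost at this moment exceeds $h^*-G(h^*)=B$, a contradiction.
So $I$ contains fewer than $T_i(h^*)$ jobs of each chain $i$.
By~\eqref{eq:T} again, $c(I)\ge-G(h^*)$, and thus $K\le h^*$.
\end{proof}

By Dilworth's theorem~\cite{Dilworth}, a finite or infinite partial order of width at most $k$ can be partitioned into $k$ chains, some of which may be empty.
Dropping precedence constraints does not increase budgets, so the lemma restricts all such orders.

\begin{observation}[Reduction to Chains]\label{obs:chains}
Partition a partial order in which every job has finitely many predecessors into $k$ chains.
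Drop all constraints between different chains, and prolong the finite chains by new jobs with independent costs.
If the resulting system has $K_B<\infty$, then every finite ideal $I$ of the original order with $b(I)\le B$ contains fewer than $T_i(K_B)$ jobs of chain $i$.
\end{observation}

\section{Distribution of the Attainable Capital}\label{sec:capital}

In this section, we consider a system of $k$ chains and measure the growth of the capital by
\[
Y:=\log\frac{1+K}{1+B}\ge0 .
\]

\subsection{An Exact Identity}

The polynomials $\chi_k$ from~\eqref{eq:charlier} are orthogonal with respect to the Poisson distribution with mean one.
Hence their zeros are real, positive, and simple, and the zeros of consecutive polynomials interlace~\cite[Sections~2.81 and~3.3]{Szego}.
In particular, $0<\theta_k\le\theta_1=1$.
As $\chi_k(0)=1$, we have $\chi_k'(\theta_k)<0$.
Set
\[
\Lambda_k:=\sum_{j=1}^k\binom kj(j-1)!=(k-1)!\sum_{i=0}^{k-1}\frac{k}{(k-i)\,i!} .
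\]
Since $k/(k-i)\le i+1$, the last sum tends to $e$ by dominated convergence.
For $|z|\le1/k$,
\begin{equation}\label{eq:linear}
\chi_k(z)=1-z\sum_{j=1}^k\binom kj(j-1)!\prod_{l=1}^{j-1}\Bigl(1-\frac zl\Bigr)=1-z\Lambda_k\bigl(1+O(k|z|)\bigr).
\end{equation}
It follows that
\begin{equation}\label{eq:theta}
1/\theta_k\sim\Lambda_k\sim e\,(k-1)!\qquad\text{as }k\to\infty .
\end{equation}

Our identity involves a perturbation of $\chi_k$.
For $h\ge0$, let $\xi_1,\xi_2,\dots$ be independent with density $x\mapsto\Pr[V>x,\,D\le h]/\mu(h)$ on $(0,\infty)$.
Their mean is at most $\E V^2/(2\mu(0))$.
For complex $z$ with $\Re z<2$, define
\begin{align*}
\rho_j(z,h)&:=\nu(h)^j\;\E\Bigl[\Bigl(1+\frac{\xi_1+\dots+\xi_j}{1+h}\Bigr)^{z-j}\Bigr],\\
Q_h(z)&:=\sum_{j=0}^k(-1)^j\binom kj z(z-1)\cdots(z-j+1)\,\rho_j(z,h).
\end{align*}
We have $\rho_0=1$.
For $j\ge1$, the derivative of $x\mapsto(1+x)^{z-j}$ on $[0,\infty)$ has modulus at most $|z-j|$.
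So $\rho_j$ is holomorphic in $z$, and
\begin{equation}\label{eq:rho}
\rho_j(z,h)=\nu(h)^j\Bigl(1+O\Bigl(\frac{j\,|z-j|}{1+h}\Bigr)\Bigr).
\end{equation}
Thus $Q_h$ tends to $\chi_k$ as $h\to\infty$.
We now stop Wald's exponential martingale at $K$, where $G$ has no overshoot, and then integrate over the parameter of the martingale.

\begin{lemma}[Identity for the Attainable Capital]\label{lem:identity}
Almost surely, $K<\infty$.
For all $u>0$ and $H\ge0$,
\[
\E\bigl[e^{-uY}Q_K(-u)\bigr]=1
\qquad\text{and}\qquad
\E\bigl[e^{-uY}Q_K(-u);\,K>H\bigr]\ge\E\bigl[(1+G(H))^{-u};\,K>H\bigr].
\]
\end{lemma}
\begin{proof}
Fix $s>0$ and set $M_h:=e^{-s(B+G(h))}(1+a_h(s))^k$.
By Lemma~\ref{lem:blocks}, this is a right-continuous martingale in $h$ for the filtration of $G$, with mean $e^{-sB}$.
It is bounded on bounded intervals, as $1+a_h(s)\le1/p(h)$.
By Lemma~\ref{lem:capital}, $K$ is a stopping time.
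Optional stopping gives
\begin{equation}\label{eq:stopping}
e^{-sB}=\E[M_K;\,K\le H]+\E[M_H;\,K>H].
\end{equation}
If $K>H$, then $B+G(H)>H$.
So the last term is at most $e^{-sH}p(H)^{-k}$, which tends to zero as $H\to\infty$ by Lemma~\ref{lem:estimates}~(ii).
Passing to this limit, and then subtracting~\eqref{eq:stopping}, we get
\begin{equation}\label{eq:laplace}
\begin{aligned}
\E[M_K;\,K<\infty]&=e^{-sB},\\
\E[M_K;\,H<K<\infty]&=\E[M_H;\,K>H]\ge\E\bigl[e^{-s(B+G(H))};\,K>H\bigr].
\end{aligned}
\end{equation}
Here $M_K=e^{-sK}(1+a_K(s))^k$, because $B+G(K)=K$.

From $1-e^{-sV}=s\int_0^Ve^{-sx}\,dx$, we obtain $a_h(s)=s\,(1+h)\,\nu(h)\,\E e^{-s\xi_1}$.
Expanding the $k$-th power yields
\begin{align*}
&\int_0^\infty\frac{s^{u-1}e^{-s}}{\Gamma(u)}\,e^{-sh}(1+a_h(s))^k\,ds\\
&\qquad=\sum_{j=0}^k\binom kj\frac{\Gamma(u+j)}{\Gamma(u)}\,\E\Bigl[\frac{(1+h)^j\nu(h)^j}{(1+h+\xi_1+\dots+\xi_j)^{u+j}}\Bigr]
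=(1+h)^{-u}Q_h(-u).
\end{align*}
We integrate~\eqref{eq:laplace} against $s^{u-1}e^{-s}/\Gamma(u)$, using that all integrands are non-negative, and multiply by $(1+B)^u$.
The first line becomes $\E[e^{-uY}Q_K(-u);\,K<\infty]=1$.
As $\nu$ is bounded, $Q_h(-u)\to1$ uniformly in $h$ when $u\to0$.
Hence $\Pr[K<\infty]=1$.
The second line gives the claimed inequality, since $1+B+G(H)\le(1+B)(1+G(H))$.
\end{proof}

If $Q_K$ were equal to $\chi_k$, the lemma would say that $\E e^{zY}=1/\chi_k(z)$.
Then $Y$ would be a sum of $k$ independent exponential variables whose rates are the zeros of $\chi_k$.
The next two subsections control the error, first for fixed and then for large $k$.

\subsection{A Fixed Number of Chains}

\begin{lemma}[Tail of the Attainable Capital]\label{lem:tail}
For fixed $k$, and uniformly in $0\le B\le h$,
\[
\Pr[K_B>h]=\Theta\Bigl(\Bigl(\frac{1+B}{1+h}\Bigr)^{\theta_k}\Bigr).
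\]
\end{lemma}
\begin{proof}
Write $\theta=\theta_k$.
Constants may depend on $k$, but not on $B$.
We have to show $\Pr[Y>y]=\Theta(e^{-\theta y})$ for $y\ge0$.
By~\eqref{eq:rho} and Lemma~\ref{lem:estimates}~(ii), we have for $\Re z<2$ that
\begin{equation}\label{eq:error}
|Q_K(z)-\chi_k(z)|\le C(1+|z|)^{k+1}(1+B)^{-1/3}e^{-Y/3}.
\end{equation}
Set $R(z):=\E[e^{zY}(Q_K(z)-\chi_k(z))]$.
Lemma~\ref{lem:identity} gives $\chi_k(z)\,\E e^{zY}=1-R(z)$ for negative real $z$.
Both sides are holomorphic for $\Re z<0$, so they agree there.

Fix a smooth function $\varphi\colon\mathbb R\to[0,1]$ that is one on $[1,2]$ and zero outside $(0,3)$.
The entire function $\hat\varphi(z):=\int\varphi(x)e^{-zx}\,dx$ decays faster than any power of $|z|$ on vertical strips.
By Fourier inversion,
\begin{equation}\label{eq:inversion}
\E\varphi(Y-y)=\frac1{2\pi\mathrm i}\int_{\Re z=-1}\hat\varphi(z)\,e^{-zy}\,\frac{1-R(z)}{\chi_k(z)}\,dz .
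\end{equation}

Call $\alpha\in[0,\theta)$ \emph{valid} if $\Pr[Y>y]=O(e^{-\alpha y})$ uniformly in $B$.
Clearly, $0$ is valid.
If $\alpha$ is valid, then~\eqref{eq:error} shows that $R$ is holomorphic for $\Re z<\alpha+1/3$ and that
\begin{equation}\label{eq:R}
|R(z)|\le C(1+|z|)^{k+1}(1+B)^{-1/3}\qquad\text{for }\Re z\le\alpha+1/4 .
\end{equation}
If in addition $\alpha+1/8<\theta$, we can move the line in~\eqref{eq:inversion} to $\Re z=\alpha+1/8$ without meeting a pole.
This gives $\Pr[y+1\le Y\le y+2]=O(e^{-(\alpha+1/8)y})$, and summation shows that $\alpha+1/8$ is valid.
After at most eight steps, we reach a valid $\alpha\ge\theta-1/8$.

Now choose $\beta\in(\theta,\alpha+1/4]$ smaller than all other zeros of $\chi_k$, and move the line to $\Re z=\beta$.
We pass only the simple zero $\theta$, so
\[
\E\varphi(Y-y)=\frac{\hat\varphi(\theta)\,(1-R(\theta))}{|\chi_k'(\theta)|}\,e^{-\theta y}+O(e^{-\beta y}).
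\]
The upper bound follows by summation as before.

By~\eqref{eq:R}, there is $B_0$ such that $|R(\theta)|\le1/2$ whenever $B\ge B_0$.
For such $B$, we get $\Pr[Y>y]\ge\E\varphi(Y-y)\ge\gamma e^{-\theta y}$ for all $y$ above some constant.
By monotonicity, this extends to all $y\ge0$.
Finally, let $B<B_0$, and choose $\varepsilon>0$ with $\Pr[X\le-\varepsilon]>0$.
With constant probability, each of the first $\lceil B_0/\varepsilon\rceil$ jobs of the first chain costs at most $-\varepsilon$.
Scheduling them raises the capital to at least $B_0$, and the remaining jobs form an independent system of $k$ chains.
Thus $\Pr[K_B>h]\ge\gamma\Pr[K_{B_0}>h]$, which completes the proof.
\end{proof}

\subsection{Many Chains}

For large $k$, the variable $Y$ is close to an exponential variable with mean $\Lambda_k$.
We prove this with an error that is summable in $k$, as needed for infinite orders.

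\begin{lemma}[Exponential Law for Many Chains]\label{lem:many}
For all $k\ge1$, $B\ge0$, $u>0$, and $y>0$,
\begin{enumerate}
\item $\bigl|\E e^{-uY}-1/(1+u\Lambda_k)\bigr|\le C/k^2$, and
\item $\frac19\min\{1,y/\Lambda_k\}-C/k^2\le\Pr[Y\le y]\le e\,y/\Lambda_k+C/k^2$.
\end{enumerate}
Moreover, $\Pr[Y>y]-e^{-\theta_ky}\to0$ as $k\to\infty$, uniformly in $B\ge0$ and $y\ge0$.
\end{lemma}
\begin{proof}
(i) We may assume that $k$ is large.
We may also assume $u\le k^2/\Lambda_k$.
Indeed, both terms decrease in $u$, and the claim at $u=k^2/\Lambda_k$ makes both of them $O(k^{-2})$.

Let $H:=k^9$.
We first show that $K\le H$ is unlikely.
Set $x_0:=0$ and $x_l:=(\kappa k)^l$ for $1\le l\le10$.
By~\eqref{eq:chernoff}, with probability at least $1-10e^{-\kappa k}$ we have $G(x_l)>x_{l+1}$ for all $0\le l\le9$.
In this case $G(h)>h$ for all $h\le x_{10}$.
As $x_{10}\ge H$, we get $\Pr[K\le H]=O(k^{-2})$.

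Next, $(1+G(H))^{-u}\ge1-uG(H)$ and $u\,\E G(H)=O(k^{12}/\Lambda_k)=O(k^{-2})$.
Since $Q_K(-u)>0$, the two statements of Lemma~\ref{lem:identity} give
\[
\E\bigl[e^{-uY}Q_K(-u);\,K>H\bigr]=1-O(k^{-2}).
\]
For $h>H$ and $j\le k$, \eqref{eq:rho} and Lemma~\ref{lem:estimates}~(ii) yield $\rho_j(-u,h)=1+O(k^{-2})$.
All terms of $\chi_k(-u)$ in~\eqref{eq:charlier} are positive.
Together with~\eqref{eq:linear}, this shows
\[
Q_h(-u)=\chi_k(-u)\bigl(1+O(k^{-2})\bigr)=(1+u\Lambda_k)\bigl(1+O(k^{-2})\bigr),
\]
and (i) follows.

(ii) The upper bound follows from $\Pr[Y\le y]\le e\,\E e^{-Y/y}$.
For the lower bound, let $u:=(\log3)/y$.
The indicator of $Y\le y$ is at least $(3e^{-2uY}-e^{-uY})/2$.
So by (i), up to an error of $O(k^{-2})$, the probability is at least
\[
\frac12\Bigl(\frac3{1+2u\Lambda_k}-\frac1{1+u\Lambda_k}\Bigr)\ge\frac1{4(1+u\Lambda_k)}\ge\frac19\min\{1,y/\Lambda_k\}.
\]

Finally, let $k\to\infty$ with an arbitrary choice of $B$ for each $k$.
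By (i) and~\eqref{eq:theta}, the Laplace transform of $\theta_kY$ converges to that of the exponential distribution with mean one.
This distribution is continuous, so the distribution functions converge uniformly.
\end{proof}

\section{Budgets of Partial Orders}\label{sec:orders}

We now return to general partial orders.
The upper bounds on probabilities come from Observation~\ref{obs:chains}.
For the lower bounds, we raise the capital with a merged schedule and then use it to finish the remaining jobs.
By \emph{$k$ balanced chains}, we mean the parallel composition of $k$ chains with $n$ jobs in total, each of length $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$.

\subsection{Partial Orders of Bounded Width}

We use Donsker's invariance principle~\cite{Billingsley} and Harris' inequality~\cite{Harris}.
The latter states that decreasing events of independent real random variables are positively correlated.

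\begin{theorem}[Bounded Width]\label{thm:fixed}
For fixed $k$, and uniformly in $n\ge1$ and $0\le B\le\sqrt n$,
\[
\pi_k(n,B)=\Theta\Bigl(\Bigl(\frac{1+B}{\sqrt n}\Bigr)^{\theta_k}\Bigr).
\]
The same estimate holds for $\Pr[b(N)\le B]$ on $k$ balanced chains.
\end{theorem}
\begin{proof}
Write $\theta=\theta_k$.
Constants may depend on $k$.

\emph{Upper bound:}
Partition a given order into $k$ chains, the first of which has at least $n/k$ jobs.
By Observation~\ref{obs:chains}, $b(N)\le B$ implies $T_1(K)>n/k$.
Set $h_j:=2^j(1+B)-1$, and let $m\ge0$ be minimal with $1+h_m\ge\sqrt n$.
Then $1+h_m\le2\sqrt n$.
If $K\le h_m$, then $T_1(K)$ is at most
\[
L:=T_1(h_0)+\sum_{j=1}^m\bigl(T_1(h_j)-T_1(h_{j-1})\bigr)\,\mathbf 1[K>h_{j-1}].
\]
The event $K>h_{j-1}$ is determined by the other chains and by the first chain up to the stopping time $T_1(h_{j-1})$.
The difference $T_1(h_j)-T_1(h_{j-1})$ is at most the value $T(h_j)$ of the chain that begins after this time, and that chain is independent of the event.
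So Lemmas~\ref{lem:estimates}~(iii) and~\ref{lem:tail} give
\[
\E L\le C(1+B)^2\sum_{j=0}^m4^j\,2^{-\theta j}\le C\,n\,2^{-\theta m}.
\]
Hence $\Pr[b(N)\le B]\le\Pr[K>h_m]+k\,\E L/n\le C\,2^{-\theta m}$, and $2^{-m}\le(1+B)/\sqrt n$.

\emph{Lower bound:}
Take $k$ balanced chains and prolong them to a system.
For bounded $n$, it suffices that all costs are negative with constant probability.
So let $n$ be large, and set $H:=2\sqrt n$.
Let $E_i$ be the event that the $i$-th finite chain has cost at most $-H$ and that each of its segments has cost at most $H/k$.
It occurs if the prefix costs stay within $\sqrt n/k$ of the straight line from $0$ to $-3\sqrt n$.
By the invariance principle, $\Pr[E_i]\ge\gamma$.
The events $E_1,\dots,E_k$ and $K>H$ are decreasing in the costs.
By Harris' inequality and Lemma~\ref{lem:tail}, they all occur with probability at least $\gamma((1+B)/\sqrt n)^\theta$.
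We show that they imply $b(N)\le B$.

The merged schedule up to $H$ has budget at most $B$ and ends with capital $B+G(H)>H$.
Follow it excursion by excursion, and stop as soon as the capital is at least $H$.
When one of these excursions starts, the total cost so far is larger than $-H$, and no chain has contributed a positive amount.
So the prefix cost of its own chain $i$ is larger than $-H$.
The excursion ends when chain $i$ falls below this value for the first time.
By $E_i$, this happens within the finite chain.
We have therefore reached a capital of at least $H$ using only jobs of $N$.
Now finish the chains one after another.
At any moment, each of the $k$ remaining segments has added at most $H/k$ to the cost, so the capital stays non-negative.
\end{proof}

For example, the best partial orders of width two pay for themselves with probability $\Theta\bigl(n^{-(3-\sqrt5)/4}\bigr)$.

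\subsection{Partial Orders of Growing Width}

When $k$ grows, we can determine the constant as well.
Asymptotically, an instance can fail for only two reasons, and they are independent: the capital gets stuck early, or the total cost is too large.

\begin{theorem}[Growing Width]\label{thm:growing}
Let $n\to\infty$, let $k=k(n)\to\infty$ with $k\le\log n$, and let $0\le B=o(\sqrt n)$.
Then
\[
\pi_k(n,B)=\frac12\Bigl(\frac{1+B}{\sqrt n}\Bigr)^{\theta_k}+o(1).
\]
The same estimate holds for $\Pr[b(N)\le B]$ on $k$ balanced chains.
\end{theorem}
\begin{proof}
For each $n$, take any order of width at most $k$ and form a system of $k$ chains as in Observation~\ref{obs:chains}.
Set $H:=\sqrt n/k$.
By Lemma~\ref{lem:many}, and since $k^{\theta_k}\to1$,
\begin{equation}\label{eq:survival}
\Pr[K>H]=\min\Bigl\{1,\Bigl(\frac{1+B}{1+H}\Bigr)^{\theta_k}\Bigr\}+o(1)=\Bigl(\frac{1+B}{\sqrt n}\Bigr)^{\theta_k}+o(1).
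\end{equation}

Reveal the first $T_i(H)$ costs of each chain $i$.
They determine whether $K>H$.
Their number $L:=\sum_iT_i(H)$ satisfies $\E L\le Ck(1+H)^2=o(n)$.
By Wald's identities, applied to each of the independent chains, the total cost of the revealed jobs of $N$ has mean zero and variance at most $\sigma^2\,\E L=o(n)$.
Given the revealed costs, the other costs in $N$ are independent copies of $X$, and there are between $n-L$ and $n$ of them.
Let $\Phi$ be the standard normal distribution function.
Whenever $x_n/\sqrt n\to x$, the central limit theorem gives
\begin{equation}\label{eq:independent}
\Pr[K>H,\ c(N)\le x_n]=\Pr[K>H]\,\Phi(x/\sigma)+o(1).
\end{equation}

\emph{Upper bound:}
If $b(N)\le B$, then $c(N)\le B$.
If also $K\le H$, then $L>n$ by Observation~\ref{obs:chains}, which has probability $o(1)$.
So the bound follows from~\eqref{eq:survival} and~\eqref{eq:independent} with $x_n=B$.

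\emph{Lower bound:}
Take $k$ balanced chains and fix $0<\varepsilon<\kappa$.
The following statements hold with probability $1-o(1)$.
\begin{enumerate}[label=(\alph*)]
\item $T_i(H)\le\lfloor n/k\rfloor$ for all $i$.
By Lemma~\ref{lem:estimates}~(iii), this fails with probability at most $Cke^{-\gamma k}$.
\item $G(H)\ge\kappa\sqrt n$.
This follows from~\eqref{eq:chernoff}.
\item Every segment of every finite chain has cost at most $\varepsilon\sqrt n$.
To see this, concatenate the chains to one random walk of $n$ steps.
The segments have length $o(n)$, so the claim follows from the invariance principle.
\end{enumerate}
Suppose that, in addition, $K>H$ and $c(N)\le-\varepsilon\sqrt n$.
Start with the merged schedule up to $H$.
It has budget at most $B$, uses only jobs of $N$ by (a), and has cost at most $-\varepsilon\sqrt n$ by (b).
Next, advance each chain in turn to a position that minimizes its prefix cost among the current and all later positions in $N$.
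These segments have non-positive cost, so each of them starts at total cost at most $-\varepsilon\sqrt n$.
Finally, finish the chains in turn.
These segments have non-negative cost, so each of them starts at total cost at most $c(N)\le-\varepsilon\sqrt n$.
By (c), no prefix in the last two phases has positive cost.

Thus $\Pr[b(N)\le B]\ge\Pr[K>H]\,\Phi(-\varepsilon/\sigma)-o(1)$ by~\eqref{eq:independent}.
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{corollary}[Threshold for the Width]\label{cor:threshold}
Fix $B\ge0$, and let $k=k(n)$ satisfy $(\log n)/(k-1)!\to\lambda\in[0,\infty]$.
Then
\[
\pi_k(n,B)\longrightarrow\tfrac12\,e^{-\lambda/(2e)} .
\]
\end{corollary}
\begin{proof}
If $k\to\infty$ and $k\le\log n$, combine Theorem~\ref{thm:growing} with~\eqref{eq:theta}.
This covers $0<\lambda<\infty$.
In the other two cases, we use that $\pi_k$ is non-decreasing in $k$.
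If $\lambda=\infty$, we enlarge $k$ so that it tends to infinity while $(k-1)!=o(\log n)$ still holds.
If $\lambda=0$, we replace $k$ by $\min\{k,\lfloor\log n\rfloor\}$ for the lower bound, and use $\pi_k(n,B)\le\Pr[c(N)\le B]\to1/2$ for the upper bound.
\end{proof}

For large $n$, define $k^*$ by $(k^*-1)!/\sqrt{k^*}\le\log n<k^*!/\sqrt{k^*+1}$.
Stirling's formula gives $k^*\sim\log\log n/\log\log\log n$.
By the corollary, $\pi_{k^*-1}(n,0)\to0$ and $\pi_{k^*+1}(n,0)\to1/2$.
So orders of width below $k^*$ almost never pay for themselves, while $k^*+1$ balanced chains asymptotically do so as often as jobs without any precedence constraints.

\subsection{Infinite Partial Orders}

Now let $N$ be countably infinite, and let every job have finitely many predecessors.
A feasible schedule is an enumeration $j_1,j_2,\dots$ of all jobs that respects $\unlhd$, and its budget is the supremum of its prefix costs.
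The \emph{depth} of a job $j$ is the number of jobs $i\unlhd j$, including $j$.
Let $w(d)$ be the width of the set of jobs of depth at most $d$.

The order is an \emph{out-forest without leaves} if the predecessors of every job form a chain and no job is maximal.
In this case, $w(d)$ is the number of jobs of depth exactly $d$.
The next theorem shows that these numbers alone decide whether such a forest can be financed.

\begin{theorem}[Test for a Finite Budget]\label{thm:infinite}
Assume that $w(d)$ is finite for all $d$, and consider the series
\begin{equation}\label{eq:series}
\sum_{d\ge1}\frac1{d\,(w(d)-1)!} .
\end{equation}
\begin{enumerate}
\item If it diverges, then almost surely every feasible schedule has infinite budget.
\item If it converges and $\unlhd$ is an out-forest without leaves, then almost surely some feasible schedule has finite budget.
\end{enumerate}
\end{theorem}
\begin{proof}
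If $w$ is bounded, then the series diverges and the order has finite width.
Almost surely, $K_B<\infty$ for all integers $B\ge0$ by Lemma~\ref{lem:identity}.
By Observation~\ref{obs:chains}, the finite ideals of budget at most $B$ then have bounded size, which proves (i) in this case.

So let $w$ be unbounded, and set $d_k:=\min\{d\ge1:w(d)>k\}$ for $k\ge0$.
This sequence is non-decreasing and tends to infinity.
Since $\sum_{k\ge m}1/(k-1)!=\Theta(1/(m-1)!)$, the series~\eqref{eq:series} is within a constant factor of $\sum_{k\ge1}\frac1{(k-1)!}\sum_{d<d_k}\frac1d$.
By~\eqref{eq:theta}, it converges if and only if
\begin{equation}\label{eq:series2}
\sum_{k\ge1}\frac{\log d_k}{\Lambda_k}<\infty .
\end{equation}
Let $N_k$ be the set of jobs of depth less than $d_k$.
It is a union of $k$ chains with fewer than $d_k$ jobs each, so $|N_k|\le kd_k$.
By Markov's inequality and the Borel--Cantelli lemma, almost surely
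\begin{equation}\label{eq:absolute}
\sum_{j\in N_k}|c_j|\le k^3d_k\qquad\text{for all large }k .
\end{equation}

(i) For each $k\ge1$, partition $N_k\setminus N_{k-1}$ into $k$ chains and prolong them by new jobs to a system.
These systems are independent.
Set
\[
B_k:=2k^3d_{k-1},\qquad H_k:=d_k^{1/4},\qquad y_k:=\log\frac{1+H_k}{1+B_k} .
\]
Then $y_k\ge\frac14\log d_k-\log d_{k-1}-\log(3k^3)$.
As~\eqref{eq:series2} fails and $\Lambda_{k+1}/\Lambda_k\to\infty$,
\[
\sum_{k=1}^m\frac{y_k}{\Lambda_k}\ge\sum_{k=1}^m\Bigl(\frac1{4\Lambda_k}-\frac1{\Lambda_{k+1}}\Bigr)\log d_k-C\longrightarrow\infty .
\]
Call $k$ \emph{long} if $y_k>0$.
The sum of $\min\{1,y_k/\Lambda_k\}$ over all long $k$ diverges.
By Lemma~\ref{lem:many}~(ii) and the second Borel--Cantelli lemma, almost surely there are infinitely many long $k$ for which the $k$-th system has $K_{B_k}\le H_k$.

For long $k$, we have $d_k>B_k^4=16k^{12}d_{k-1}^4$, and so $|N_{k-1}|\le d_k/4$.
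By Lemma~\ref{lem:estimates}~(iii), the $k$-th system has $\sum_iT_i(H_k)>d_k/4$ with probability at most $Ck/\sqrt{d_k}\le C/k^5$.
Almost surely, this happens for only finitely many long $k$.

Suppose that all these almost sure statements hold and that some feasible schedule has finite budget $B$.
Choose a long $k\ge B$ such that~\eqref{eq:absolute} holds for $k-1$ and the $k$-th system has $K_{B_k}\le H_k$ and $\sum_iT_i(H_k)\le d_k/4$.
The first $d_k-1$ jobs of the schedule lie in $N_k$.
Delete the jobs of $N_{k-1}$ from this prefix.
What remains is a feasible schedule of an ideal of the $k$-th system, with budget at most $B+k^3d_{k-1}\le B_k$.
It has at least $3d_k/4-1>d_k/4$ jobs.
This contradicts Lemma~\ref{lem:capital}.

(ii) Choose one child of every job.
This partitions $N$ into infinite chains, exactly $w(d)$ of which start at depth at most $d$.
Number them by their starting depth, so that chain $k+1$ starts at depth $d_k$.
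Then $N_k$ is contained in the first $k$ chains, and it contains all proper predecessors of the first jobs of the chains $1,\dots,k+1$.

Set $H_k:=k^6d_k$ and $G_k:=g_1+\dots+g_k$.
We claim that almost surely, for all large $k$,
\begin{equation}\label{eq:stage}
g_i(H_k)>k^3d_k\ \text{ for all }i\le k,\qquad\text{and}\qquad G_k(h)>h\ \text{ for all }h\le H_k .
\end{equation}
The first condition fails with probability at most $C/k^2$ by Lemma~\ref{lem:estimates}~(iv).
The second says that the first $k$ chains have $K_0>H_k$.
By Lemma~\ref{lem:many}~(ii), it fails with probability at most $e\log(1+H_k)/\Lambda_k+C/k^2$.
These bounds are summable by~\eqref{eq:series2}, which proves the claim.

Let $k_0$ be such that~\eqref{eq:absolute} and~\eqref{eq:stage} hold for all $k\ge k_0$.
For such $k$, let $I_k$ be the union of all blocks of budget at most $H_k$ in the first $k$ chains.
Each of these chains meets both $I_k$ and $N_k$ in a prefix.
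The first of these prefixes has profit larger than $k^3d_k$, so by~\eqref{eq:absolute} it is not contained in the second.
Hence $N_k\subseteq I_k$.
It follows that the sets $I_k$ form an increasing sequence of finite ideals of $\unlhd$ with union $N$.

Start with any feasible schedule of $I_{k_0}$, and pass from $I_k$ to $I_{k+1}$ in two steps.
First, append the blocks of chain $k+1$ that have budget at most $H_k$.
Each of them starts at total cost at most $-G_k(H_k)<-H_k$.
Second, append the blocks of the first $k+1$ chains with budget in $(H_k,H_{k+1}]$, in non-decreasing order of budget.
A block of budget $h$ starts at total cost at most $-G_{k+1}(h-)\le-h$.
Both steps are feasible because $N_k\subseteq I_k$.
No prefix that contains $I_{k_0}$ has positive cost, so the budget is finite.
\end{proof}

If $w(d)\sim\alpha\log\log d/\log\log\log d$, the series diverges for $\alpha<1$ and converges for $\alpha>1$.
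Some assumption on the order is needed in (ii).
For a series composition of antichains of sizes $2,4,8,\dots$, the series converges.
But every feasible schedule passes through the union of the first $m$ antichains for every $m$, and the costs of these unions are almost surely unbounded from above.

\section{Conclusion and Future Work}\label{sec:conclusion}

For independent, identically distributed, centered costs with a finite third moment, we determined how the width limits the probability of a small budget.
Parallel chains attain this limit up to a constant factor for fixed width, and up to an additive $o(1)$ for growing width.

Several questions remain.
First, Theorem~\ref{thm:fixed} concerns the best orders of a given width.
One would like to know the exponent when the chains are coupled, for instance when no chain may run ahead of another by more than a constant factor.
Second, our error bounds use the third moment, and we do not know whether a finite variance suffices for the sharp statements.
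For infinite variance, we expect different exponents.
Finally, it would be interesting to extend the test of Theorem~\ref{thm:infinite} to out-forests with leaves, where finite side branches also contribute to the capital.

\end{document}
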